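# How Much Fair Reweighting Can a Federation Survive? A Sharp Exponent for Selfish Clients and No Threshold Under Friendly Equal Altruism in Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to equalize performance in federated learning (FL) is to weight each client by its dataset size times the $p$-th power of its error. Gao, Wang, Zhao, Yao and Wei use this rule to test their proposal that a single fairness bound marks the limit of core stability. We determine how far such a guarantee can go in their setting: federated mean estimation, no dataset larger than the noise-to-bias ratio, and FedAvg after a split. We evaluate the rule at its fixed points.

For selfish clients, we give a closed-form exponent $p^*$ up to which no coalition blocks. It depends only on the largest and the total dataset size, measured in units of that ratio. Examples match it whenever the total approaches a multiple of the largest size. In particular, the exponents that are safe for every selfish federation are exactly $p\le\log_3 2$.

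For friendly equal altruists, however slight their altruism, no threshold describes stability in general. Every finite pattern of stable and unstable outcomes occurs as fairness improves, with two dataset sizes and exponents at most $p^*$.

## 1 Introduction

Clients who share one global model do not share its benefits equally. Under FedAvg [9], a client with little data has little influence and a high error. A server can narrow this gap by giving client $i$ a weight proportional to $n_i\,err_i^{\,p}$, where $n_i$ is its dataset size and $p\ge0$ is a fairness exponent [1, 5]. If $p$ is too large, some clients do better by leaving together.

Donahue and Kleinberg [3] proved that selfish clients with small datasets never do so at $p=0$. Gao et al. [1] added altruism and a network of friends. For each of five behaviors, they proposed a bound on the error ratio above which the grand coalition is core-stable, and described these bounds as tight. Their bounds concern the resulting error ratio, and the connection to $p$ is made by experiment.

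This leaves two questions. *How large can the exponent be before stability is lost? Is the loss of stability always described by a threshold?*

**Our contributions.** We work in the mean estimation model of [1, 2], with every $n_i$ at most the noise-to-bias ratio $\nu$. Weights are fixed points of the rule, and both sides of a split use FedAvg unless stated otherwise. Let $n_l$ be the largest dataset size and $N_g$ the total. In Section 5.1, we prove that selfish clients never block when

$$
p\le p^*:=\frac{\log\min\{2,\;1+2n_l/\nu\}}{\log\dfrac{N_g+\nu+n_l}{N_g+\nu-n_l}}. \tag{1}
$$

In Section 5.2, we construct matching examples with $N_g/n_l$ approaching any positive integer. The best exponent valid for all selfish federations is therefore $\log_3 2\approx0.631$. If departing clients may choose any aggregation weights, it is exactly $1/2$.

Section 5.3 extends guarantee (1) to friendly altruists on suitable networks, including the complete one. Section 5.4 shows that on general networks, friendly equal altruists can lose and regain stability any number of times as the model becomes fairer. Hence no sharpening of the bound in [1] for this behavior can turn it into a necessary and sufficient condition.

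## 2 Related work

**Stability in FL.** Donahue and Kleinberg introduced the model and its exact errors [2]. They proved that FedAvg is core-stable for selfish clients when all $n_i\le\nu$ [3, Lemma 10]. This is the case $p=0$ of our first result. Ray Chaudhury et al. [6] study a different core, in which a coalition's utilities are scaled by its share of the population. Bassily et al. [8] show that the existence of stable coalitions in a privacy game need not be monotone in the data variance.

**Egalitarian fairness.** Reweighting by a power of the loss underlies q-FFL [5]. Donahue and Kleinberg [4] bound the FedAvg error ratio by $1+2n_l/\nu$, with tightness for one large and one negligible client. Our examples in Section 5.2 adapt that configuration. The closest work is [1], from which we take the game, the behaviors and the reweighting rule. We know of no earlier sharp stability bound on its exponent.

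**Altruism in game theory.** Kerkmann, Cramer and Rothe [7] study games in which players care about friends in other coalitions. They give a connected network whose grand coalition is not core-stable. Their valuations count friends and enemies, whereas ours are estimation errors that vary with $p$.

## 3 Preliminaries

**Model and assumptions.** Client $i$ estimates its own mean from $n_i$ samples. The expected sampling variance is $\mu_e$, and the true means have variance $\sigma^2$. Put $\nu=\mu_e/\sigma^2$ and

$$
x_i=\frac{n_i}{\nu},\qquad X_S=\sum_{i\in S}x_i,\qquad X=\frac{N_g}{\nu},\qquad c=\frac{n_l}{\nu}.
$$

We call $x_i$ the size of client $i$. As in [1, Section 5.2], **we assume $c\le1$ throughout**. We write $p^*(c,X)$ for (1) and measure errors in units of $\sigma^2$.

**Lemma 1** (Theorem 4.2 in [2]). *If a coalition averages its local means with weights $q_j$ summing to one, member $i$ has expected squared error*

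$$
e_i(q)=\sum_j\frac{q_j^2}{x_j}+\sum_{j\ne i}q_j^2+(1-q_i)^2=1+B(q)-2q_i, \tag{2}
$$

*where $B(q)=\sum_j(1+1/x_j)q_j^2$.*

FedAvg on a coalition $S$ uses weights $x_j/X_S$, which gives

$$
e_i(S)=1+\frac{\sum_{j\in S}x_j(1+x_j-2x_i)}{X_S^2}
=1+\frac{2(1-x_i)}{X_S}-\frac{\sum_{j\in S}x_j(1-x_j)}{X_S^2}. \tag{3}
$$

**Fairness definition.** The egalitarian fairness of $q$ is $\lambda(q)=\max_i e_i(q)/\min_i e_i(q)$. Smaller values are fairer.

**Definition 1** ($p$-weighting). *A probability vector $q$ on all clients is a $p$-weighting if*

$$
q_i=\frac{x_i\,e_i(q)^p}{Z}\quad\text{for all }i,\qquad Z=\sum_jx_j\,e_j(q)^p .
$$

This is the rule of [1, Section 6.1], with errors evaluated at the model that the rule produces. Errors are positive and continuous, so Brouwer's theorem gives a $p$-weighting for every $p\ge0$. Our results hold for every $p$-weighting, so uniqueness is not needed.

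## 4 Game model

Friendship is symmetric. Let $F_i$ be the set of friends of $i$, and let $\bar F_i=F_i\cup\{i\}$. We use three behaviors from [1]. Each specifies a cost $u_i$ that the client wants to reduce, and $w\in(0,1)$ is the selfishness degree.

- **Purely selfish:** $u_i=e_i$.
- **Friendly welfare altruistic:** $u_i=we_i+(1-w)\max_{f\in\bar F_i}e_f$. As in the appendix of [1], the worst-off friend is the one with the largest error.
- **Friendly equal altruistic:** $u_i=we_i+(1-w)|\bar F_i|^{-1}\sum_{f\in\bar F_i}e_f$.

The grand coalition $\pi_g$ uses a $p$-weighting. If $S$ leaves, then $S$ and $\pi_g\setminus S$ each run FedAvg, as in the proofs of [1]. Friends count on both sides of the split.

**Definition 2** (Core stability). *A nonempty $S\subsetneq\pi_g$ blocks if leaving strictly reduces the cost of each of its members. The grand coalition is core-stable if no coalition blocks.*

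## 5 Fairness exponents in core-stable federated learning

### 5.1 How much reweighting is always safe?

**Proposition 1** (Safe exponent under selfish behaviors, Appendix A.2). *Let $0\le p\le p^*(c,X)$ and let $q$ be a $p$-weighting. For every coalition $S$ and every member $k$ of minimum size in $S$,*

$$e_k(q)\le e_k(S).$$

*In particular, a grand coalition of selfish clients is core-stable.*

The condition requires no enumeration of coalitions and no knowledge of the intermediate dataset sizes.

### 5.2 Optimality of the exponent

**Proposition 2** (Matching examples, Appendix A.3). *Fix $c\in(0,1]$, an integer $K\ge1$ and $p>p^*(c,Kc)$. Take $K$ selfish clients with $n^2$ samples each, $n$ selfish clients with one sample each, and $\nu=n^2/c$. The largest size is $c$, and $X\to Kc$ as $n\to\infty$. For all large $n$, every $p$-weighting is blocked.*

The two terms in the minimum in (1) correspond to two ways of failing. If a small client's sample counts more than twice as much as a large client's, the large clients leave. If it counts more than $1+2c$ times as much, the added noise makes even the small clients prefer FedAvg.

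**Corollary 1** (Appendix A.3). *An exponent $p\ge0$ keeps every selfish federation core-stable if and only if $p\le\log_3 2$. For an integer $K\ge1$, it keeps every selfish federation with $N_g\ge K\nu$ core-stable if and only if*

$$p\le\frac{\log2}{\log(1+2/K)}.$$

A departing coalition might also reweight its members.

**Proposition 3** (Unrestricted deviations, Appendix A.4). *Suppose that a departing coalition may choose any weights for its shared model. An exponent $p\ge0$ keeps every selfish federation core-stable if and only if $p\le1/2$.*

### 5.3 Heterogeneous behaviors

Call client $i$ *loyal* if one of the following holds:

1. It is selfish.
2. It is friendly welfare altruistic, and $\bar F_i$ contains a smallest client of $\pi_g$.
3. It is friendly equal altruistic, and $\bar F_i$ contains every client of size less than $1$.

**Proposition 4** (Safe networks, Appendix A.5). *Let $0\le p\le p^*(c,X)$. No member of minimum size in a blocking coalition is loyal. In particular, on the complete network, $\pi_g$ is core-stable for every mixture of the three behaviors and every choice of selfishness degrees.*

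### 5.4 Is there always a threshold under altruism?

**Proposition 5** (Every pattern occurs, Appendix A.6). *Fix $w\in(0,1)$, numbers $2/3\le\tau_1<\dots<\tau_J\le1$, and any $I\subseteq\{1,\dots,J\}$. There is a federation of friendly equal altruists with selfishness degree $w$, a connected network, $\nu=4$ and all $n_i\in\{1,4\}$, such that at the exponents $p_j=\tau_j\,p^*$:*

1. *the fairness ratios satisfy $\lambda_1>\lambda_2>\dots>\lambda_J$;*
2. *the grand coalition is core-stable at $p_j$ if and only if $j\in I$.*

Taking $I$ to be the even indices gives arbitrarily many alternations. Thus stability cannot be characterized by a threshold on $\lambda$ or on $p$, even one that depends on the entire instance. No fixed number of intervals suffices either.

By Propositions 1 and 4, the same clients are stable at every $p_j$ if they are selfish or if the network is complete. The alternation is caused by who cares about whom.

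In the construction, a large group can help some of its friends by leaving. Each type of member vetoes this departure near one prescribed fairness level. The group also blocks at $p=0$, so Corollary 1 of [1] needs an additional hypothesis. Its proof uses $e_i(\pi_g)\le e_i(S)$ for every $i\in S$, which holds for the smallest members of $S$ but can fail for the others.

## 6 Evaluation

The values below follow from the formulas and involve no simulation.

**Table 1:** The exponent $p^*(c,X)$. Each entry is sharp in the sense of Proposition 2.

| | $X=1$ | $X=2$ | $X=10$ |
|---|---|---|---|
| $c=1$ | 0.63 | 1.00 | 3.80 |
| $c=1/2$ | 1.36 | 2.06 | 7.62 |
| $c=1/4$ | 1.61 | 2.43 | 8.92 |

For selfish clients, the choice $p=1$ is safe whenever $N_g\ge2\nu$ or $n_l\le\nu/2$, but it is not safe in general. For the sizes $\{20,40,50,100\}$ used in [1], taking $\nu=100$ gives $p^*\approx1.04$.

Our guarantee can also certify fairness beyond the selfish bound of [1, Proposition 2]. For $n_1=1$, $n_2=2$ and $\nu=2$, that bound is $14/9$. The weights $(3/8,5/8)$ give errors $(93/64,61/64)$ and form a $p$-weighting for $p=\log(6/5)/\log(93/61)\approx0.43$. They achieve $\lambda=93/61<14/9$, and by Proposition 3 they are stable even against unrestricted deviations.

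## 7 Discussion and Limitations

**Scope of the model.** The results concern mean estimation with $n_i\le\nu$ and fixed points of a rule driven by expected errors. They do not cover intermediate training rounds or weights computed from empirical losses, as in implementations of q-FFL.

**Meaning of sharpness.** The exponent $p^*$ is a worst-case guarantee, and a particular federation may tolerate more. We have not determined the exact worst case when $X/c$ is far from an integer.

**Other behaviors.** Proposition 5 rules out exact thresholds for friendly equal altruism, but it does not rule out sufficient conditions. We leave open whether welfare altruists or pure altruists can realize every pattern.

## 8 Conclusion

In federated mean estimation with small datasets, selfish clients tolerate an explicit amount of fair reweighting, and matching examples limit how far that guarantee can be improved. Friendly altruists inherit the guarantee on complete networks. On general networks, even slight equal altruism can make stability follow any finite pattern as fairness improves.

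## References

[1] J. Gao, Z. Wang, X. Zhao, X. Yao, and X. Wei. Does egalitarian fairness lead to instability? The fairness bounds in stable federated learning under altruistic behaviors. *NeurIPS*, 2024.

[2] K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021.

[3] K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. *NeurIPS*, 2021.

[4] K. Donahue and J. Kleinberg. Fairness in model-sharing games. *ACM Web Conference*, 2023.

[5] T. Li, M. Sanjabi, A. Beirami, and V. Smith. Fair resource allocation in federated learning. *ICLR*, 2020.

[6] B. Ray Chaudhury, L. Li, M. Kang, B. Li, and R. Mehta. Fairness in federated learning via core-stability. *NeurIPS*, 2022.

[7] A. M. Kerkmann, S. Cramer, and J. Rothe. Altruism in coalition formation games. *Annals of Mathematics and Artificial Intelligence*, 92:601–629, 2024.

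[8] R. Bassily, K. Donahue, D. Sen, A. Zhao, and J. Ziani. Data sharing with endogenous choices over differential privacy levels. arXiv:2602.09357, 2026.

[9] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

## A Appendix

### A.1 Structure of $p$-weightings

Fix a $p$-weighting $q$ and write $e_j=e_j(q)$. Put

$$A=1+B(q),\qquad r(s)=\frac{(A-2s)^p}{Z},\qquad r_j=\frac{q_j}{x_j}=r(q_j).$$

The function $s/r(s)$ is strictly increasing on $[0,A/2)$. Hence the $q_j$ are ordered like the $x_j$, equal sizes receive equal weights, and $r_j$ is nonincreasing in $x_j$. The $x$-weighted mean of the $r_j$ is $1/X$, so a largest client $l$ has $r_l\le1/X$. Also $q_l=cr_l\le\min\{1,r_l\}$.

Define

$$
D=\frac{e_l}{r_l},\qquad D_0=X+1-c,\qquad \delta_j=\frac{q_l-q_j}{r_l}\in[0,c],\qquad \rho(\delta)=\Big(1+\frac{2\delta}{D}\Big)^p .
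$$

Then $\rho_j:=r_j/r_l=\rho(\delta_j)$. By (2), $e_l\ge\sum_jq_jr_j\ge r_l$, so $D\ge1$. From $e_l=1+\sum_jq_j(r_j+q_j)-2q_l$ and $X=\sum_jq_j/r_j$ we obtain

$$
r_l(D-D_0)=\sum_jq_jG_j,\qquad G_j:=1-\frac1{\rho_j}+r_l(\rho_j-1-\delta_j). \tag{4}
$$

In the next three lemmas we assume $p\le p^*$, that is,

$$
(1+2c/D_0)^p\le R:=\min\{2,1+2c\}. \tag{5}
$$

**Lemma 2.** $\rho(c)\le R$.

**Proof.** Suppose $\rho(c)>R$. Since $\log\rho$ is concave, $\rho_j\ge R^{\delta_j/c}$ for all $j$.

If $c\le1/2$, then $\log R\ge c$. Hence $\rho_j\ge1+\delta_j$ and $G_j\ge0$.

If $c>1/2$, then $R=2$. Using $q_l\le\min\{1,r_l\}$ and $r_l=q_l/c$,

$$G_j\ge q_l\Big(\rho_j-\frac1{\rho_j}-\frac{\delta_j}{c}\Big)\ge q_l\Big(2\log\rho_j-\frac{\delta_j}{c}\Big)\ge0,$$

because $2\log2>1$.

In both cases (4) gives $D\ge D_0$. Then (5) gives $\rho(c)\le R$, a contradiction. ∎

**Lemma 3.** *Every client satisfies $r_j+q_j\le2r_l$.*

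**Proof.** The claim is $\rho(\delta_j)+c-\delta_j\le2$. If $p\ge1$, the left side is convex in $\delta_j$. Its values at $0$ and $c$ are $1+c$ and $\rho(c)$, both at most $2$.

Let $p<1$, and suppose $\rho_j>2-z$, where $z=q_j/r_l=c-\delta_j$. Then $\rho_j>1$, so $p>0$, $j\ne l$ and $0<z<c$.

*Step 1: locating $D$.* By (2) and $1-q_l\ge q_j$,

$$e_l\ge r_l+q_j(r_j-r_l+q_j)+(1-q_l)^2>r_l+q_jr_l+q_j(1-q_l)\ge r_l+q_j .$$

Thus $D>1+z$. Concavity of $\rho$ gives

$$1-z<\rho_j-1\le 2p(c-z)/D.$$

This is impossible if $c\le1/2$, so $R=2$. It also implies $D<2p$. With $\beta=1/p$, we have

$$1+z<D<2/\beta,\qquad 1<\beta<2. \tag{6}$$

*Step 2: a lower bound on $D-D_0$.* For any client $i$, (6) gives

$$\rho_i\ge(1+\delta_i/p)^p\ge s:=\sqrt{1+2\delta_i}.$$

The expression for $G_i$ increases with $\rho_i$, so

$$G_i\ge\frac{s-1}{s}-\frac{r_l(s-1)^2}{2}\ge0.$$

The last inequality holds because $r_ls(s-1)\le r_l(s^2-1)=2(q_l-q_i)\le2$.

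For client $j$, we have $\rho_j-1-\delta_j>1-c\ge0$, so $G_j>(1-z)/(2-z)$. By (4) and $z<2/\beta-1$,

$$D-D_0>z\,\frac{1-z}{2-z}\ge z\,\frac{2\beta-2}{3\beta-2}. \tag{7}$$

*Step 3: an upper bound on $D-D_0$.* The function

$$\varphi(y)=\frac{y^\beta-1}{y-1}=\beta\int_0^1\big(1+s(y-1)\big)^{\beta-1}ds$$

is concave on $[1,2]$, with $\varphi(1)=\beta$ and $\varphi(2)=2^\beta-1\le2\beta-1$.

From $\rho_j>2-z$ and $c-z\le c(1-z)$ we get $2c/D>\varphi(2-z)$. From (5) we get $2c/D_0\le\varphi(2)$. Therefore

$$\frac{D_0}{D}>\frac{\varphi(2-z)}{\varphi(2)}\ge1-z+\frac{z\beta}{2\beta-1}.$$

Since $D<2/\beta$, it follows that

$$D-D_0<z\,\frac{2\beta-2}{\beta(2\beta-1)}.$$

This contradicts (7), because $\beta(2\beta-1)-(3\beta-2)=2(\beta-1)^2\ge0$. ∎

**Lemma 4.** *Let $T=\{j:x_j\ge x_k\}$ for some client $k$, and let $\bar r=\sum_{j\in T}q_j/X_T$. Then*

$$\sum_{j\in T}x_j(r_j-\bar r)(r_j+2q_j)\le0 .$$

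**Proof.** The case $p=0$ is trivial. Otherwise, choose $\bar s\in(0,q_l]$ with $r(\bar s)=\bar r$. Since $\sum_{j\in T}x_j(r_j-\bar r)=0$, the sum equals

$$\sum_{j\in T}x_j(r_j-\bar r)\big[(r_j-\bar r)+2(q_j-\bar s)\big].$$

As $r$ is decreasing, it suffices to prove $|r_j-\bar r|\le2|q_j-\bar s|$.

If $p\le1$, then $|r'|\le2p\,e_l^{p-1}/Z=2p/D\le2$ on $[0,q_l]$, which proves this.

Let $p>1$. Choose $s_*\in(0,q_l]$ with $r(s_*)=1/X$. We have $\bar r\le1/X$, so $\bar s\ge s_*$. By convexity, the chord of $r$ between $q_j$ and $\bar s$ is no steeper than the chord between $0$ and $s_*$. It therefore suffices to prove $r(0)-r(s_*)\le2s_*$.

Put $x_*=Xs_*\le c$ and $D_*=X(A-2s_*)$. The required inequality becomes

$$(1+2x_*/D_*)^p\le1+2x_*. \tag{8}$$

By (5) and convexity, $(1+2x/D_0)^p\le1+2x$ on $[0,c]$. So (8) follows once we show $D_*\ge D_0$.

Let $\delta_*=(q_l-s_*)/r_l$. Then $\sum_jq_j/\rho_j=r_lX=1/\rho(\delta_*)$. Lemma 2 gives $\rho_j\le2$. Applying Bernoulli's inequality on both sides,

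$$\frac pD\sum_jq_j\delta_j\le\sum_jq_j\Big(1-\frac1{\rho_j}\Big)=1-\frac1{\rho(\delta_*)}\le\frac{2p\,\delta_*}{D}.$$

This rearranges to $\sum_jq_j^2-2s_*\ge-q_l$, and $q_l\le c/X$. Cauchy–Schwarz gives $\sum_jq_j^2/x_j\ge1/X$. Hence $A-2s_*\ge1+(1-c)/X$, which is $D_*\ge D_0$. ∎

### A.2 Proof of Proposition 1

Let $T=\{j:x_j\ge x_k\}\supseteq S$ and $Q=\sum_{j\in T}q_j$. Define weights $v_j=q_j/Q$ on $T$. We prove

$$e_k(q)\le e_k(v)\le e_k(T)\le e_k(S).$$

*Removing the smaller clients does not help $k$.* Put $H=\sum_{j\in T}q_j(r_j+q_j-2q_k)$. Then $e_k(v)-1=H/Q^2$ and $H\ge Q(r_l-q_k)\ge0$. For $j\notin T$, Lemma 3 gives

$$r_j+q_j-2q_k\le2(r_l-q_k)\le2H/Q.$$

Since $Q(2-Q)\le1$,

$$e_k(q)-1\le H+\frac{2(1-Q)H}{Q}\le\frac H{Q^2}.$$

*Switching to FedAvg does not help $k$.* Let $f_j=x_j/X_T=x_j\bar r/Q$. We have

$$Q^2\big(B(v)-B(f)\big)=\sum_{j\in T}x_j(r_j-\bar r)(r_j+\bar r+q_j+\bar rx_j).$$

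The constant $\bar r$ in the last factor contributes zero. Moreover, $(r_j-\bar r)(q_j-\bar rx_j)=x_j(r_j-\bar r)^2\ge0$. The right side is therefore at most the sum in Lemma 4, and

$$B(v)\le B(f). \tag{9}$$

Also $v_k\ge f_k$, because $r_k\ge\bar r$. By (2), $e_k(v)\le e_k(T)$.

*Removing clients at least as large as $k$ does not help $k$.* Write $e_k(S)-1=E/X_S$. By (3), $E\ge1-x_k\ge0$. Adding a client of size $z\in[x_k,1]$ changes $e_k(S)-1$ to

$$\frac{X_SE+z(1+z-2x_k)}{(X_S+z)^2}\le\frac{E(X_S+2z)}{(X_S+z)^2}\le\frac E{X_S}.$$

Adding the members of $T\setminus S$ one at a time gives $e_k(T)\le e_k(S)$. ∎

### A.3 Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** Put $X_0=Kc$. The small clients have total size $\eta=c/n$, and each has size $o(\eta)$.

Consider a coalition containing all large clients and either $n$ or $n-1$ small ones. Suppose the ratio of small to large per-sample weights is $y+o(1)$, for a constant $y\ge0$. The large clients' per-sample weight is then $1/X_0-y\eta/X_0^2+o(\eta)$. By (2),

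$$
\begin{aligned}
e_{\rm small}&=1+\frac{1+c}{X_0}+\frac{\eta}{X_0^2}\big(y^2-2(1+c)y\big)+o(\eta),\\
e_{\rm large}&=1+\frac{1-c}{X_0}+\frac{\eta}{X_0^2}\big(y^2-2y\big)+o(\eta).
\end{aligned} \tag{10}
$$

For a $p$-weighting, this ratio equals $(e_{\rm small}/e_{\rm large})^p$. It is bounded, because $e_{\rm large}\ge1/X$ and $e_{\rm small}\le e_{\rm large}+2$. The errors therefore converge to the constant terms in (10), and the ratio converges to

$$y_*=\Big(\frac{X_0+1+c}{X_0+1-c}\Big)^p>\min\{2,1+2c\}.$$

If $y_*>2$, the large clients block on their own. Their deviation corresponds to $y=0$, and $y_*^2-2y_*>0$.

If $y_*>1+2c$, let everyone except one small client leave. This corresponds to $y=1$. In units of $\eta/X_0^2$, the gain of each departing small client tends to $(y_*-1)(y_*-1-2c)>0$. The gain of each large client tends to $(y_*-1)^2>0$. ∎

**Proof of Corollary 1.** Necessity follows from Proposition 2 with $c=1$.

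For sufficiency, suppose $(1+2/K)^p\le2$. We have $D_0\ge K$ if $X\ge K$, and $D_0\ge1$ always, so both statements reduce to the case $D_0\ge K$. If $c\ge1/2$, condition (5) is immediate.

If $c<1/2$, use $(1+s/K)^p\le1+s$ on $[0,1]$ with $s=2c$. This inequality is clear for $p\le1$ and follows from convexity for $p>1$. So (5) holds, and Proposition 1 applies. ∎

### A.4 Proof of Proposition 3

Let $p\le1/2$ and $\kappa_j=r_j+q_j$. As in Lemma 4, $-1\le r'\le0$ on $[0,q_l]$. If $m$ is a smallest client, then for all $i,j$,

$$0\le\kappa_i-\kappa_m\le q_i,\qquad \kappa_j\le\kappa_l\le2r_l\le2r_i. \tag{11}$$

Let $S\subsetneq\pi_g$ use weights $v$, and put $h_i=v_i-q_i$ for $i\in S$. Then $\gamma:=\sum_{i\in S}h_i=\sum_{j\notin S}q_j>0$. With $\bar\kappa=\gamma^{-1}\sum_{j\notin S}q_j\kappa_j$,

$$B(v)-B(q)=\sum_{i\in S}\Big[(2\kappa_i-\bar\kappa)h_i+(1+1/x_i)h_i^2\Big].$$

Choose $k\in S$ minimizing $h_k$. If $h_k\ge0$, then by (11) and $x_i\le1$ the sum is at least $2\sum_{i\in S}v_ih_i\ge2h_k$. If $h_k<0$, then by (11) it is at least

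$$(2\kappa_m-\bar\kappa)\gamma+2\sum_{i\in S}(\kappa_i-\kappa_m)h_i\ge2h_k .$$

In both cases $e_k(v)\ge e_k(q)$, so $S$ does not block.

If $p>1/2$, choose $c$ so small that $y_*=(1+2c)^p>1+c$. Use the family in Appendix A.3 with $K=1$. Let everyone except one small client leave and adopt the ratio $y=1+c$. Both quadratics in (10) are strictly smaller at $1+c$ than at $y_*$, so this coalition blocks for large $n$. ∎

### A.5 Proof of Proposition 4

Let $k$ be a loyal member of minimum size in $S$. By Proposition 1, its own error does not fall when $S$ leaves. It remains to treat the altruistic part of its cost.

*Welfare altruism.* Let $m\in\bar F_k$ be a smallest client of $\pi_g$. Before the split, $m$ has the largest error. It has minimum size on its side of the split, so by Proposition 1 its error does not fall. Hence the maximum over $\bar F_k$ does not fall.

*Equal altruism.* Write $F=\bar F_k$. Taking $T=\pi_g$ in (9) shows that $B(q)$ is at most its FedAvg value. Every client outside $F$ has size $1$, and so has weight at most $1/X$. Thus $F$ has at least its FedAvg total weight, and (2) gives

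$$\sum_{j\in F}e_j(q)\le\sum_{j\in F}e_j(\pi_g). \tag{12}$$

For each side $C$ of the split, put $\Delta_C=\sum_{j\in C}(1-x_j)$ and $W_C=\sum_{j\in C}x_j(1-x_j)$. Clients outside $F$ contribute zero to both. By (3), the total error of $F$ after the split, minus the right side of (12), is

$$\sum_C\left[2\Delta_C\Big(\frac1{X_C}-\frac1X\Big)-W_C\Big(\frac{|C\cap F|}{X_C^2}-\frac{|F|}{X^2}\Big)\right].$$

We have

$$\frac{|C\cap F|}{X_C^2}-\frac{|F|}{X^2}\le|C\cap F|\Big(\frac1{X_C^2}-\frac1{X^2}\Big)\le\frac{2|C|}{X_C}\Big(\frac1{X_C}-\frac1X\Big).$$

Chebyshev's sum inequality gives $|C|W_C\le X_C\Delta_C$, since $x_j$ and $1-x_j$ are oppositely ordered. Each bracket is therefore nonnegative. By (12), the average error of $F$ does not fall. ∎

### A.6 Proof of Proposition 5

We may assume $I\ne\emptyset$, by inserting one more value of $\tau$ if necessary.

**Step 1: constants.** Let $h_j$ be the unique solution of $4h=2^{\tau_j(1-h)}$. These solutions increase strictly with $j$. They lie in $(0.33,0.39)$, because $2^{(2/3)(0.67)}>1.32$ and $2^{0.61}<1.56$. Define

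$$a_j=5h_j-1,\qquad \psi_j(h)=5h^2-2h+2a_j(1-h)=\psi_j(h_j)+5(h-h_j)^2 .$$

Here $\psi_j(h_j)=10h_j-2-5h_j^2>0$. Choose $b_j$ slightly above $\psi_j(h_j)$, so that

$$\psi_j(h_j)<b_j<\psi_j(1/4),\qquad b_j<\psi_j(h_i)\quad\text{for all }i\ne j. \tag{13}$$

Since $|h_i-h_j|<0.06<h_j-1/4$, we also have

$$\psi_j(h_i)<\psi_j(1/4)\quad\text{for all }i,j. \tag{14}$$

**Step 2: the federation.** There are $L$ *small* clients of size $1/4$, together with $L$ *anchors* and a set of *movers*, all of size $1$. The number of movers is chosen so that $\varepsilon=L/X$ is a small rational number. All asymptotic notation refers to $\varepsilon\to0$. Put

$$t_0=\frac{4}{5\varepsilon},\qquad\omega=\frac{3\varepsilon}{16}.$$

The small clients and anchors have total size $X/t_0$ and form one clique. They are all loyal.

The movers are partitioned into cliques of a common size $k$. Each clique contains equally many movers of each *type* $j\in I$. Outside its clique, a mover of type $j$ is friends with exactly $m_j$ small clients and $m_j'$ anchors. Its cost puts weight $\theta_j$ on small clients, and weight $\chi_j$ on small clients and anchors together, where

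$$\theta_j=\frac{(1-w)m_j}{k+m_j+m_j'},\qquad\chi_j=\frac{(1-w)(m_j+m_j')}{k+m_j+m_j'}.$$

We choose these integers so that

$$\theta_j=\varepsilon\big(a_j+o(1)\big),\qquad U_j:=\tfrac32\theta_jt_0-\chi_j\omega t_0^2=\varepsilon\big(b_j+o(1)\big). \tag{15}$$

To see that this is possible, solve (15) without the error terms. This gives $\theta_j=\varepsilon a_j$ and $\chi_j=10\theta_j+O(\varepsilon^2)$. For small $\varepsilon$, we then have $0<\theta_j<\chi_j<1-w$. The required ratios

$$\Big(\frac{m_j}k,\frac{m_j'}k\Big)=\frac{(\theta_j,\;\chi_j-\theta_j)}{1-w-\chi_j}$$

are positive, and for fixed $\varepsilon$ they can be approximated arbitrarily well by rationals. Take $k$ to be a common denominator divisible by $|I|$. Finally, take $L\ge\max_j\{m_j,m_j'\}$ such that the number of movers, $L(1/\varepsilon-5/4)$, is a multiple of $k$. The network is connected.

**Step 3: costs in the grand coalition.** Use scaled errors $\hat e=X(e-1)$, and scale costs in the same way. At exponent $p_i$, let small clients have weight $h/X$ and the others $z/X$. Then

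$$\varepsilon h+(1-\varepsilon/4)z=1,\qquad 0<h\le z\le1,$$

so $z\to1$. By (2),

$$\hat e_{\rm large}=\varepsilon(5h^2-2hz),\qquad\hat e_{\rm small}=\hat e_{\rm large}+2(z-h).$$

Definition 1 says

$$\frac{4h}{z}=\Big(1+\frac{2(z-h)}{X+\hat e_{\rm large}}\Big)^{p_i}.$$

We have $X\ge1/\varepsilon\to\infty$ and $p_i/X\to\tau_i(\log2)/2$. Every limit point of $h$ therefore solves $4h=2^{\tau_i(1-h)}$, so $h\to h_i$ uniformly over all $p_i$-weightings. Consequently $X(\lambda_i-1)\to2(1-h_i)$, which proves part 1.

By (15), the scaled cost of a type-$j$ mover at $p_i$ is

$$\hat e_{\rm large}+2\theta_j(z-h)=\varepsilon\big(\psi_j(h_i)+o(1)\big). \tag{16}$$

**Step 4: instability for $i\notin I$.** Suppose only movers leave, and the remaining clients have total size $X/t$. By (3), the scaled errors are:

- $0$ for those who leave;
- $-\omega t^2$ for anchors and movers who stay;
- $\tfrac32t-\omega t^2$ for small clients.

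If all movers leave, then $t=t_0$ and a type-$j$ mover has scaled cost $U_j$. When $i\notin I$, (13), (15) and (16) show that every mover strictly gains. The movers therefore block. They also block at $p=0$, where $h=1/4$, because $b_j<\psi_j(1/4)$.

**Step 5: stability for $i\in I$.** Suppose $S$ blocks. By Proposition 4, it contains no small client. All its members then have the same size, so by the same proposition it contains no anchor.

Let $s\in[0,1)$ be the fraction of movers who stay. With $t$ as in Step 4,

$$\frac1t=\frac1{t_0}+s\Big(1-\frac1{t_0}\Big).$$

Choose a clique in which at most a fraction $s$ of the movers stay. It contains a member of $S$. Each clique member puts weight at most $1/k$ on each other member. A departing member of type $j$ thus has scaled cost at least

$$\tfrac32\theta_jt-(\chi_j+s)\omega t^2=t(1-g)V_j+g^2U_j, \tag{17}$$

where

$$g=\frac t{t_0}\in(0,1],\qquad V_j=\tfrac32\theta_j-\frac{\omega}{1-1/t_0}=\varepsilon\big(\psi_j(1/4)+o(1)\big).$$

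By (13), $V_j>U_j>0$ for small $\varepsilon$. There are two cases.

*Case $s\ge1/|I|$.* Here $1\le t\le|I|$, so $g=O(\varepsilon)$. Then (17) is at least $\varepsilon(\psi_j(1/4)-o(1))$. By (14) and (16), this mover loses by leaving.

*Case $s<1/|I|$.* The chosen clique contains a departing mover of every type, so we may take $j=i$. We have

$$t(1-g)+g^2=1+(1-g)(t-1-g)\ge1-\frac2{t_0}.$$

Indeed, the middle expression is at least $1$ if $t\ge2$, and at least $1-g>1-2/t_0$ if $1\le t<2$. Hence (17) is at least $(1-2/t_0)U_i=\varepsilon(b_i+o(1))$. Since $b_i>\psi_i(h_i)$, this mover also loses by leaving.

All estimates are uniform in $S$. For sufficiently small $\varepsilon$, both cases contradict the assumption that $S$ blocks. This proves part 2. ∎
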